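# A Short Proof of the Separation between Transductive and Inductive Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2021) state that there are problems on which every inductive learner has adversarial error close to 1/2, while an efficient transductive learner has error close to 0. We prove this with a few lines of linear algebra. The proof works for every training-set size, needs only two test points, and allows an attacker who knows everything. We then give a short, self-contained proof of their quantitative Gaussian version, which has one test point. Their proof of that version tacitly hides some training examples from the attacker. We state this assumption and show that the Gaussian version is false without it.

## 1 Introduction

An inductive defender commits to a classifier before the attacker moves. A transductive defender first looks at the perturbed test inputs and only has to label those. Chen et al. [1] formalized the second game and gave a separation theorem: moving last can reduce the error from nearly 1/2 to nearly 0.

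Their proof, the only earlier one that we know, uses a Gaussian mixture. It imports the inductive lower bound from Schmidt et al. [2]. For the upper bound, it tilts a pretrained linear classifier in two directions and compares the two margin errors on held-out data. The comparison takes several pages and relies on two-sided estimates from Carmon et al. [3].

In the first part of this work we prove the separation theorem [1, Section 5.2] without these ingredients (Theorem 1). Each label is masked by a random linear form in $n+1$ secret unknowns. After $n$ training examples one degree of freedom remains, and it hides a fresh label perfectly. Two test points share that one degree of freedom, so a defender who sees both can eliminate it.

In the second part we treat the Gaussian statement [1, Appendix C.2], with the same conditions on dimension, noise and sample size (Theorem 2). The defender simply classifies by the mean of the held-out examples, and the lower bound follows from a one-dimensional change of variables. This statement needs two hypotheses that the original proof uses without stating: the perturbation budget is at most 1/2, and the attacker does not see the held-out examples. Neither can be dropped. Theorem 1 needs no secrecy.

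## 2 Preliminaries

**Notations.** Labels lie in $\{\pm1\}$, and $L(F,V)$ is the fraction of the labeled set $V$ that $F$ misclassifies. An attack with budget $\epsilon$ may replace each test input $x$ by any $x'$ with $\|x'-x\|_\infty\le\epsilon$. We write $\nu$ for the target error. Logarithms are natural.

**Problem instances.** As in [1], an instance consists of a family of distributions, the allowed perturbations, a training-set size $n$ and a test-set size $m$. An upper bound must hold for every distribution in the family. A lower bound says that each learner fails on some member of the family. Errors are averaged over the data and the algorithms' coins.

**Standard facts.** Theorem 1 uses only linear algebra. The only concentration bounds behind Theorem 2 are Chebyshev's inequality and the tail bound $\Pr[\mathcal N(0,\tau^2)\ge r]\le e^{-r^2/(2\tau^2)}$ for $r\ge0$.

## 3 Modeling the Two Games

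**Definition 1 (Threat models of [1]).** A training set $D$ of size $n$ and a test set $V$ of size $m$ are drawn i.i.d. from one distribution. The defender trains $F=\mathcal T(D)$. The attacker sees $F$, $D$, $V$ and the defender's algorithms, and perturbs the inputs of $V$ to form $V'$. Let $U'$ be $V'$ without its labels.

- In the **inductive** game the error is $L(F,V')$.
- In the **transductive** game the defender computes $F^*=\Gamma(F,D,U')$, and the error is $L(F^*,V')$.

**One test point.** If $m=1$ and $\Gamma$ is deterministic, then $x'\mapsto\Gamma(F,D,\{x'\})(x')$ is an inductive classifier with the same error [4, Section 4]. Such a defender therefore needs $m\ge2$ to gain anything.

## 4 Transductive vs. Inductive: Two Test Points Suffice

*Are two test points enough for the full gap?* They are, for every size of the training set (see Appendix B for the proof).

**Theorem 1.** *For every $\nu\in(0,1)$ and $n\ge1$, there is a binary classification instance with 0-1 loss, $n$ training examples and two test inputs such that:*

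1. *In the inductive game, every learner has error at least $\frac12(1-\nu)$.*
2. *In the transductive game, some deterministic polynomial-time pair $(\mathcal T,\Gamma)$ has error at most $\nu$ against every attacker, even one who knows the distribution.*

This contains the separation theorem of [1]. Like that theorem, it compares the two games at a given training-set size. Our instance is designed for a short proof and is not meant to model natural data. Gaussian data are treated in Appendix C.

# Supplementary Material

Appendix A discusses earlier work. Appendix B proves Theorem 1. Appendix C treats the Gaussian model and is independent of Appendix B.

## A Related Work

***Robustness in the transductive setting.*** Goldwasser et al. [5] obtain guarantees for defenders who may abstain. The follow-up [6] to [1] keeps the threat model and concentrates on attacks. Montasser et al. [4] prove transductive bounds that are linear in the VC dimension, and linear bounds are now known inductively as well [7, 8]. These distribution-free rates do not exhibit a separating instance. Gaps between supervised and semi-supervised robust learning [3, 9] are related, but there the unlabeled data are clean.

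***Lower bounds.*** Schmidt et al. [2] put a prior on the unknown parameter and move the two classes, conditioned on the training set, to a common distribution. Both of our lower bounds follow this plan. Its interpretation as optimal transport, including couplings on the line, is developed in [10, 11]. The prior in [2] is Gaussian. We use random signs, so that the condition $\|\mu\|_2^2=d$ of [1] holds exactly. The mean classifier of Appendix C is also the one studied in [2].

***Ideas from cryptography.*** The threshold behind Theorem 1 is that of linear secret sharing [12, 13], and our examples have the form of learning-with-errors samples [14] with the label as the error. No hardness assumption is used. A small coordinate that reveals the label is a device from computational lower bounds for robustness [15, 16]. Withholding training data from the attacker is a known defense [17].

## B Proof of Theorem 1

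**Data distributions.** Fix a prime $q\ge4/\nu$ and identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. There is one distribution for each secret $s\in\mathbb F_q^{n+1}$. To sample from it, draw $t\in\mathbb F_q^{n+1}$ and $y\in\{\pm1\}$ uniformly and independently, and put

$$a=\langle s,t\rangle+y\in\mathbb F_q,\qquad x=(t,\,a,\,y/4)\in\mathbb R^{n+3}.$$

The budget is $\epsilon=1/3$. Without an attacker, the last coordinate gives the label. The attacker can erase that coordinate, but rounding always recovers $(t,a)$.

**Lemma 1 (Part (1)).** *For uniformly random $s$, every inductive learner has error at least $\frac12(1-1/q)$. Hence it has error at least $\frac12(1-\nu)$ for some $s$.*

*Proof.* The attacker replaces each test input by $x'=(t,a,0)$. The training vectors $t_1,\dots,t_n$ span a proper subspace of $\mathbb F_q^{n+1}$, so $t$ lies outside their span with probability at least $1-1/q$. In that case $\langle s,t\rangle$ is uniform and independent of $\langle s,t_1\rangle,\dots,\langle s,t_n\rangle$. So, given $D$ and $t$, the value $a$ is uniform for either value of $y$. Thus $y$ is still uniform given $(D,x')$, and the learner errs with probability $1/2$. ∎

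**The algorithms $(\mathcal T,\Gamma)$.** Let $\mathcal T$ return a constant classifier. Give the test points the indices $n+1$ and $n+2$. The algorithm $\Gamma$ recovers all the pairs $(t_i,a_i)$ by rounding and sets $\hat y_i=y_i$ for $i\le n$. It tries the four choices of $(\hat y_{n+1},\hat y_{n+2})$ until the linear system

$$\langle\hat s,t_i\rangle=a_i-\hat y_i\qquad(1\le i\le n+2)$$

has a solution $\hat s$. The true labels give one, so the search succeeds. The output model rounds its input and predicts $+1$ exactly when $a-\langle\hat s,t\rangle=1$. It therefore gives the test points the labels $\hat y_{n+1},\hat y_{n+2}$. Gaussian elimination does all this in time polynomial in $n$ and $\log q$.

**Lemma 2 (Part (2)).** *For every $s$ and every attacker, both test labels are correct with probability at least $1-4/q\ge1-\nu$.*

*Proof.* Let $M$ be the $(n+1)\times(n+2)$ matrix with columns $t_i$, and choose $\lambda$ uniformly among the nonzero vectors of its kernel. For each invertible $B$, the matrices $M$ and $MB$ have the same law, so $\lambda$ and $B^{-1}\lambda$ do too. Hence $\lambda$ is uniform on $\mathbb F_q^{n+2}\setminus\{0\}$.

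Put $e_i=\hat y_i-y_i=\langle s-\hat s,t_i\rangle$. Since $e_i=0$ for $i\le n$,

$$\lambda_{n+1}e_{n+1}+\lambda_{n+2}e_{n+2}=\langle s-\hat s,M\lambda\rangle=0.$$

Here $e_i\in\{0,\pm2\}$ and $q$ is odd. So a mistake forces one of

$$\lambda_{n+1},\qquad\lambda_{n+2},\qquad\lambda_{n+1}+\lambda_{n+2},\qquad\lambda_{n+1}-\lambda_{n+2}$$

to vanish. Each does so with probability less than $1/q$. ∎

This completes the proof of Theorem 1.

## C The Gaussian Model

### C.1 Statement

**Data distributions.** For $\mu\in\mathbb R^d$ with $\|\mu\|_2^2=d$ and $d\ge3$, draw $y$ uniformly and $x\sim\mathcal N(y\mu,\sigma^2I)$. There is one test point. Write $\ell=\log(1/\nu)$.

**Theorem 2.** *Take $C_1=1$, $c=4000$, $C=1/100$ and any $C_2\ge10^4$. Let $\nu\in(0,1)$ and $0<\epsilon\le1/2$, and suppose that*

$$\sigma^2=C_1\sqrt{d\ell},\qquad \frac d{\log^2d}\ge C_2\Big(\frac1\nu+\frac{\ell^3}{\epsilon^4}\Big),\qquad c\,\ell^2\le n\le\frac{C\epsilon^2\sqrt{d\ell}}{\log d}.$$

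1. *Every inductive learner has error at least $\frac12(1-\nu)$, even with one extra labeled example.*
2. *Suppose that $k=\lceil2000\,\ell^2\rceil$ of the training examples are held out from $\mathcal T$ and the attacker. Then a polynomial-time $\Gamma$ has transductive error at most $\nu$, even if the attacker knows $\mu$ and all the other data.*
3. *If the attacker sees all of $D$, then every pair $(\mathcal T,\Gamma)$ has transductive error at least $\frac12(1-\nu)$, even with private coins.*

Parts (1) and (2) are the two conclusions of [1, Appendix C.2]. The extra example in (1) covers the unlabeled point given to the inductive learner there, since the attacker may leave that point unperturbed. For $C_2=10^{12}$, the range for $n$ contains $[4000\,\ell^2,10^4\ell^2]$, so it contains an integer whenever $\nu\le1/2$.

**The two implicit hypotheses.** The proof in [1] also holds out $\Theta(\ell^2)$ examples. It applies Hoeffding's inequality on them to classifiers built from $x'$, which presumes that $x'$ is independent of those examples. Definition 1 does not guarantee this. Part (3) shows that, for $\nu<1/3$, no proof can give the bound in (2) against the attacker of Definition 1.

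The estimate $\mu^\top x'\ge d/2$ in that proof uses $\epsilon\le1/2$. Some such bound is necessary, because the other hypotheses only weaken as $\epsilon$ grows, and a large enough budget moves almost every input to $0$.

### C.2 Proof of Theorem 2

Since $n\ge1$, the hypotheses give

$$n+1\le\frac{\epsilon^2\sigma^2}{50\log d},\qquad\sigma^2\ge4,\qquad d\ge\frac1\nu,\qquad\frac d{\sigma^2}=\sqrt{\frac d\ell}\ge100\,\ell.\tag{$*$}$$

For $r\in\mathbb R$, let $G_r$ be the distribution function of the probability density

$$p_r(u)\propto e^{-u^2/(2\sigma^2)}\cosh\frac{u+r}{\sigma^2}.$$

The map $G_0^{-1}\circ G_r$ carries $p_r$ to $p_0$. By Claim 1 below, it moves each point by at most $\epsilon$ when $|r|\le\epsilon(\sigma^2-1)$.

**Lemma 3 (Parts (1) and (3)).** *Let $\mu$ be uniform on $\{\pm1\}^d$, and let $D$ have $N\in\{n,n+1\}$ examples. There is an attack, using only $D$ and $(x,y)$, under which every prediction of $y$ from $(D,x')$ has error at least $\frac12(1-\nu)$.*

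*Proof.* Let $S=\sum_{(\bar x,\bar y)\in D}\bar y\bar x$, and let the subscript $j$ denote a coordinate. Given $D$ and $y$, the joint density of $(\mu,x)$ is proportional to

$$\prod_{j=1}^d\exp\Big(-\frac{x_j^2}{2\sigma^2}+\frac{\mu_j(S_j+yx_j)}{\sigma^2}\Big).$$

Summing over $\mu$ shows that the $x_j$ are conditionally independent, with densities $p_{yS_j}$.

Call $D$ *good* if $\|S\|_\infty\le\epsilon(\sigma^2-1)$. For good $D$, the attacker sends $x'_j=G_0^{-1}(G_{yS_j}(x_j))$, which is within budget. Otherwise it sends $x$. Given a good $D$, the vector $x'$ has density $p_0^{\otimes d}$ for either value of $y$, so every prediction errs with probability $1/2$.

Given $\mu$, we have $S_j\sim\mathcal N(N\mu_j,N\sigma^2)$. By $(*)$, $N+\epsilon\le\epsilon\sigma^2/2$. Therefore

$$\Pr[D\text{ is not good}]\le\Pr\Big[\|S-N\mu\|_\infty>\frac{\epsilon\sigma^2}2\Big]\le2d\,e^{-\epsilon^2\sigma^2/(8N)}\le2d^{-5}\le\nu.\qquad∎$$

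**The algorithms $(\mathcal T,\Gamma)$.** The algorithm $\mathcal T$ is arbitrary. If $\nu>1/2$, let $\Gamma$ return a constant classifier, which has error $1/2$. Otherwise let $\theta$ be the average of $\bar y\bar x$ over the $k$ held-out examples, and let $\Gamma$ return $x'\mapsto\operatorname{sign}\langle\theta,x'\rangle$.

**Lemma 4 (Part (2)).** *If the held-out examples are independent of $(x,y,x')$ for the given $\mu$, then $\Gamma$ has error at most $\nu$.*

*Proof.* Assume $\nu\le1/2$. Write $w=yx'=\mu+\sigma\zeta+\delta$, where $\zeta\sim\mathcal N(0,I)$ and $\|\delta\|_2\le\sqrt d/2$. Let $E$ be the event that $\sigma\langle\mu,\zeta\rangle\ge-d/4$ and $\|\zeta\|_2^2\le4d$. The Gaussian tail bound, Chebyshev's inequality and $(*)$ give

$$\Pr[E^c]\le e^{-d/(32\sigma^2)}+\frac2{9d}\le\nu^3+\frac{2\nu}9.$$

On $E$ we have $\langle\mu,w\rangle\ge d/4$ and $\|w\|_2\le4\sigma\sqrt d$. The vector $\theta\sim\mathcal N(\mu,\sigma^2I/k)$ is independent of $(\zeta,w)$. So on $E$,

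$$\Pr\big[\langle\theta,w\rangle\le0\mid\zeta,w\big]\le\exp\Big(-\frac{k\langle\mu,w\rangle^2}{2\sigma^2\|w\|_2^2}\Big)\le e^{-k/(512\,\ell)}\le\nu^3.$$

The total error is at most $2\nu^3+2\nu/9\le\nu$. ∎

**Tools.** It remains to check the budget of the attack.

**Claim 1.** *If $|r|\le\epsilon(\sigma^2-1)$, then $|G_0^{-1}(G_r(u))-u|\le\epsilon$ for all $u$.*

*Proof.* For $h=\pm\epsilon$,

$$\sigma^2\frac{\partial}{\partial u}\log\frac{p_r(u)}{p_0(u+h)}=h+\tanh\frac{u+r}{\sigma^2}-\tanh\frac{u+h}{\sigma^2}.$$

The two tanh terms differ by at most $|r-h|/\sigma^2\le\epsilon$. For $h=\epsilon$ the ratio is therefore nondecreasing, so $p_r(u)-p_0(u+\epsilon)$ can change sign only from negative to positive. Its total integral is zero, and hence $G_r(u)\le G_0(u+\epsilon)$. For $h=-\epsilon$ the ratio is nonincreasing, and in the same way $G_r(u)\ge G_0(u-\epsilon)$. Apply $G_0^{-1}$ to both inequalities. ∎
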